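# Reconstruction on trees: A short proof of Mossel's theorems for very asymmetric channels and large alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symbol is broadcast from the root of the $d$-ary tree through independent copies of a noisy channel with second eigenvalue $\lambda$. Mossel (2001) proved that if $d\lambda>1$, then distant levels of the tree retain information about the root in two cases: when the channel is binary and sufficiently asymmetric, and when it is symmetric on sufficiently many symbols. Thus the Kesten–Stigum condition $d\lambda^2>1$ is not necessary for reconstruction.

We give a short, self-contained proof of both theorems. In the binary case, a fractional moment of the likelihood ratio satisfies a one-step inequality, and the theorem follows by induction. The symmetric case reduces to the binary one by merging symbols. The proof uses neither percolation nor limit theorems for branching processes, and it gives explicit constants.

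*AMS subject classifications:* Primary 60K35; Secondary 94A17.
*Keywords:* Tree, Markov chain, Reconstruction, Potts model, Fractional moments.

## 1 Introduction

### 1.1 Definitions

Let $T$ be the infinite tree with root $\rho$ in which each vertex has $d\ge2$ children, and let $L_n$ be the set of vertices at distance $n$ from $\rho$. A *channel* is a stochastic matrix $\mathbf M$ indexed by a finite alphabet $\mathcal A$. Its eigenvalue of second largest modulus is written $\lambda_2(\mathbf M)$.

The *broadcast process* $(\sigma_v)_{v\in T}$ is generated one level at a time. Given the symbols up to level $n$, those at level $n+1$ are independent, and a child of a vertex with symbol $i$ receives symbol $j$ with probability $\mathbf M_{i,j}$. We write $\mathbf P_n^i$ for the law of $\sigma_{L_n}=(\sigma_v)_{v\in L_n}$ when $\sigma_\rho=i$.

The total variation distance between distributions on a finite set is
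$$|P-Q|=\frac12\sum_x|P(x)-Q(x)|=1-\sum_x\min\{P(x),Q(x)\}.$$
It cannot increase when the same map or Markov kernel is applied to $P$ and $Q$. In particular, $|\mathbf P_n^i-\mathbf P_n^j|$ is nonincreasing in $n$.

**Definition 1** *The reconstruction problem for $T$ and $\mathbf M$ is* **solvable** *if $\lim_{n\to\infty}|\mathbf P_n^i-\mathbf P_n^j|>0$ for some pair of symbols $i,j$.*

### 1.2 Count reconstruction

Suppose that one observes only how often each symbol occurs in $L_n$. The corresponding notion is called *count-solvability*, and its threshold is known for general channels.

**Theorem A (Kesten and Stigum [6]; Mossel and Peres [10])** *For an irreducible aperiodic channel, count-solvability holds when $d|\lambda_2(\mathbf M)|^2>1$ and fails when $d|\lambda_2(\mathbf M)|^2<1$.*

We quote this result for comparison and do not use it.

### 1.3 Reconstruction

Mossel [9] showed that an observer who also knows where the symbols are located can do better. His results concern the binary channels on $\{0,1\}$,
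$$\mathbf M=\begin{pmatrix}1-\delta_1&\delta_1\\ 1-\delta_2&\delta_2\end{pmatrix},\qquad \lambda_2(\mathbf M)=\delta_2-\delta_1,\tag{1}$$
and the symmetric (Potts) channels on $\{1,\dots,q\}$,
$$\mathbf M_{i,j}=\begin{cases}1-(q-1)\delta&\text{if } i=j,\\ \delta&\text{if } i\ne j,\end{cases}\qquad \lambda_2(\mathbf M)=1-q\delta.\tag{2}$$
Our purpose is to give a simpler proof of his two main theorems.

**Theorem 1 (Mossel [9])** *Let $0\le\lambda\le1$ and $d\lambda>1$. There is $\delta^*=\delta^*(d,\lambda)>0$ such that the reconstruction problem on the $d$-ary tree is solvable for every channel (1) with $\delta_2-\delta_1=\lambda$ and $\delta_1<\delta^*$.*

**Theorem 2 (Mossel [9])** *Let $0<\lambda<1$ and $d\lambda>1$. There is $q^*=q^*(d,\lambda)$ such that the reconstruction problem on the $d$-ary tree is solvable for every channel (2) with $1-q\delta=\lambda$ and $q>q^*$.*

The proof in [9] groups the levels into long blocks and tests for a "diluted" binary subtree whose boundary carries a single symbol. It requires four lemmas: a consequence of the martingale limit theorem for supercritical branching processes, two percolation estimates for diluted subtrees, and an intersection lemma for such subtrees. Mossel, Roch and Sly [11] use the same argument in phylogenetic reconstruction. Kanade, Mossel and Schramm [5] and Lee [7] treat large alphabets on Galton–Watson trees, with partially revealed and noisy symbols respectively. They combine branching process estimates with bounds on accidental repetitions of a symbol in different branches. In another direction, Sly [12] proved that the Kesten–Stigum bound already fails to be sharp for (2) when $q\ge5$.

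Our proof, given in Section 2, follows a single number from one level to the next:
$$h_n=\sum_x\mathbf P_n^1(x)^{1-s}\,\mathbf P_n^0(x)^s .$$
For the channel (1) with $\lambda=\delta_2-\delta_1\ge0$, and for any $0<s<1$, a few lines show that
$$h_{n+1}\le(1-\lambda+\lambda h_n+s+\delta_1^s)^d .$$
If $d\lambda>1$, then taking first $s$ and then $\delta_1$ small keeps $h_n$ away from $1$. This proves Theorem 1, and Theorem 2 is a corollary.

The ingredients are classical. The quantity $h_n$ is Chernoff's coefficient [2]. Its case $s=1/2$ was used for the symmetric binary channel on trees by Abbe, Cornacchia, Gu and Polyanskiy [1], and recursions for other divergences have been used to prove non-reconstruction, for instance in [3, 8]. Splitting a fractional power of a sum into its terms is the usual fractional moment method, familiar from multiplicative cascades [4]. Merging symbols is also standard (see the proof of Theorem 2.1 in [10]), and Mossel's own test for (2) looks only at the positions of one symbol. What we have not found in the literature is the use of a small exponent $s$ to reach the threshold $d\lambda=1$.

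The argument in [9] also yields a recursive reconstruction scheme that stores a bounded amount of information per vertex. That scheme is not part of Theorems 1 and 2, and we do not recover it. Our argument has two other by-products, proved in Section 3. The first gives explicit constants, which we have not tried to optimize.

**Proposition 3** *Let $d$ and $\lambda$ be as in Theorem 1 or Theorem 2, and put $s=\frac12(\sqrt\lambda-1/\sqrt d)^2$. Then one may take $\delta^*=s^{1/s}$ and $q^*=s^{-1/s}$ respectively. For the channels so covered,*
$$|\mathbf P_n^i-\mathbf P_n^j|\ge1-\frac1{\sqrt{d\lambda}}\qquad\text{for all } n \text{ and all } i\ne j.$$

The second identifies the limiting distance. Let
$$f(t)=(1-\lambda+\lambda t)^d,\tag{3}$$
and let $\xi$ be the smallest fixed point of $f$ in $[0,1]$. This is the extinction probability of a branching process with $\mathrm{Bin}(d,\lambda)$ offspring.

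**Proposition 4** *Fix $d\ge2$ and $0<\lambda<1$. For every channel (1) or (2) with $\lambda_2(\mathbf M)=\lambda$, and all $i\neq j$,*
$$\lim_{n\to\infty}|\mathbf P_n^i-\mathbf P_n^j|\le1-\xi.\tag{4}$$
*The left side tends to $1-\xi$ as $\delta_1\to0$ in (1), and as $q\to\infty$ in (2).*

The bound (4) is due to Mossel [9, proof of Proposition 10]. Since $\xi=1$ when $d\lambda\le1$, it shows that the hypothesis $d\lambda>1$ in Theorems 1 and 2 is needed.

## 2 Fractional moment methods

Let $0<s<1$. For nonnegative functions $P,Q$ on a finite set, define
$$H(P,Q)=\sum_xP(x)^{1-s}Q(x)^s .$$
We write $P^{\otimes d}(x_1,\dots,x_d)=P(x_1)\cdots P(x_d)$. The first lemma collects standard properties of $H$.

**Lemma 5**

*(a) $H$ is nondecreasing and subadditive in each argument, and $H(aP,bQ)=a^{1-s}b^sH(P,Q)$ for $a,b\ge0$.*

*(b) $H(P^{\otimes d},Q^{\otimes d})=H(P,Q)^d$.*

*(c) If $P$ and $Q$ are probability distributions, then $1-|P-Q|\le H(P,Q)\le1$.*

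**Proof:** Subadditivity follows from $(a+b)^r\le a^r+b^r$, valid for $a,b\ge0$ and $0<r<1$. The rest of (a), and (b), are immediate from the definition. For (c), take $a=P(x)$ and $b=Q(x)$ in
$$\min\{a,b\}\le a^{1-s}b^s\le(1-s)a+sb\tag{5}$$
and sum over $x$. The upper bound in (5) is the weighted inequality of arithmetic and geometric means. $\square$

The second lemma is the recursion.

**Lemma 6** *For a channel (1) with $\lambda=\delta_2-\delta_1\ge0$, the numbers $h_n=H(\mathbf P_n^1,\mathbf P_n^0)$ satisfy $h_0=0$ and*
$$h_{n+1}\le(1-\lambda+\lambda h_n+s+\delta_1^s)^d.\tag{6}$$

**Proof:** The laws $\mathbf P_0^1$ and $\mathbf P_0^0$ have disjoint supports, so $h_0=0$. Put $P=\mathbf P_n^1$, $Q=\mathbf P_n^0$ and
$$P'=\delta_2P+(1-\delta_2)Q,\qquad Q'=\delta_1P+(1-\delta_1)Q .$$
Given $\sigma_\rho$, the processes on the subtrees of the $d$ children of $\rho$ are independent. Hence $\mathbf P_{n+1}^1=(P')^{\otimes d}$ and $\mathbf P_{n+1}^0=(Q')^{\otimes d}$, and Lemma 5(b) gives $h_{n+1}=H(P',Q')^d$.

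Since $Q'\le Q+\delta_1P$, parts (a) and (c) of Lemma 5 give
$$H(P',Q')\le H(P',Q)+\delta_1^sH(P',P)\le\delta_2^{1-s}h_n+(1-\delta_2)^{1-s}+\delta_1^s .$$
By (5) with $b=1$, we have $a^{1-s}\le a+s(1-a)$. Apply this with $a=\delta_2$ and with $a=1-\delta_2$. As $h_n\le1$ and $\delta_2\ge\lambda$, we get
$$\delta_2^{1-s}h_n+(1-\delta_2)^{1-s}\le1-\delta_2(1-h_n)+s\le1-\lambda(1-h_n)+s,$$
which proves (6). $\square$

**Proof of Theorem 1:** The function $f(t)=(1-\lambda+\lambda t)^d$ has $f(1)=1$ and $f'(1)=d\lambda>1$, so $f(t)<t$ for some $t\in(0,1)$. By continuity there is $s\in(0,1)$ with
$$(1-\lambda+\lambda t+2s)^d\le t.\tag{7}$$
Set $\delta^*=s^{1/s}$. If $\delta_1<\delta^*$, then $\delta_1^s<s$, so by (6) and (7), $h_n\le t$ implies $h_{n+1}\le t$. Since $h_0=0$, we have $h_n\le t$ for all $n$. By Lemma 5(c),
$$|\mathbf P_n^1-\mathbf P_n^0|\ge1-t>0\qquad\text{for all } n.\tag{8}$$
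$\square$

**Proof of Theorem 2:** Fix symbols $i\ne j$. Let $\tau_v=1$ if $\sigma_v=i$, and $\tau_v=0$ otherwise. Given $\sigma$ up to level $n$, the variables $(\tau_w)_{w\in L_{n+1}}$ are independent. If $v$ is the parent of $w$, then $\tau_w=1$ with probability $1-(q-1)\delta=\lambda+\delta$ when $\tau_v=1$, and with probability $\delta$ when $\tau_v=0$. So $\tau$ is the broadcast process for the channel (1) with
$$\delta_1=\delta=\frac{1-\lambda}{q},\qquad\delta_2=\lambda+\delta_1 .$$
Take $t$ and $\delta^*$ from the previous proof, and put $q^*=1/\delta^*$. If $q>q^*$, then $\delta_1<\delta^*$, so (8) applies to $\tau$. The root symbols $i$ and $j$ give $\tau_\rho=1$ and $\tau_\rho=0$ respectively, and $\tau_{L_n}$ is a function of $\sigma_{L_n}$. Therefore $|\mathbf P_n^i-\mathbf P_n^j|\ge1-t$ for all $n$. $\square$

## 3 Proofs of Propositions 3 and 4

The two proofs above apply to any $s,t\in(0,1)$ satisfying (7). They give the lower bound $1-t$ whenever $\delta_1<s^{1/s}$ or $q>s^{-1/s}$.

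**Proof of Proposition 3:** Let $m=\sqrt{d\lambda}>1$ and $t=1/m$. The given $s$ lies in $(0,\frac12)$. We have $\lambda=m^2/d$ and $2s=(m-1)^2/d$, so
$$(1-\lambda+\lambda t+2s)^d=\Big(1-\frac{m-1}{d}\Big)^d\le e^{-(m-1)}\le\frac1m=t .$$
Thus (7) holds. $\square$

**Proof of Proposition 4:** We first prove (4), by writing Mossel's coupling bound as a recursion. Both channels have the form $\mathbf M_{i,k}=\lambda\mathbf 1_{\{i=k\}}+(1-\lambda)\nu_k$ for a probability vector $\nu$. For (1) we take $\nu=(1-\delta_2,\delta_1)/(1-\lambda)$, and for (2) we take $\nu$ uniform. With $R_n=\sum_k\nu_k\mathbf P_n^k$, it follows that
$$\mathbf P_{n+1}^i=\big(\lambda\mathbf P_n^i+(1-\lambda)R_n\big)^{\otimes d}$$
for every symbol $i$. Hence, pointwise,
$$\min\{\mathbf P_{n+1}^i,\mathbf P_{n+1}^j\}\ge\big(\lambda\min\{\mathbf P_n^i,\mathbf P_n^j\}+(1-\lambda)R_n\big)^{\otimes d}.$$
Summing over configurations shows that $w_n=1-|\mathbf P_n^i-\mathbf P_n^j|$ satisfies $w_{n+1}\ge f(w_n)$. The limit $w$ of this sequence therefore satisfies $w\ge f(w)$. Since $f(0)>0$, we have $f(x)>x$ on $[0,\xi)$. Thus $w\ge\xi$, which is (4).

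If $\xi=1$, the second assertion follows from (4). If $\xi<1$, strict convexity of $f$ gives $f(t)<t$ for every $t\in(\xi,1)$, so each such $t$ satisfies (7) for some $s\in(0,1)$. The left side of (4) is then at least $1-t$ for all sufficiently small $\delta_1$, or all sufficiently large $q$. Letting $t$ decrease to $\xi$ completes the proof. $\square$
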